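# A Polyhedral Mean Quadrangle That Reproduces Least Squares on All Bounded Integer Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superexpectation error of Malandii and Uryasev is minimized by a linear program (LP) with $2n+2$ inequalities on $n$ observations. It shares a population minimizer with ordinary least squares (OLS) in linear models with independent noise. This paper studies how far that equivalence can be strengthened.

For every sample size $n$ and bit length $L$, we construct a single polyhedral error whose regression has *exactly the same solutions* as OLS, for every integer design matrix with entries of magnitude at most $2^L$ and every real response vector. The error does not depend on the data, generates a law-invariant coherent quadrangle, and has an LP of size polynomial in $n$ and $L$. The equivalence extends to linear constraints and mean–variance portfolios with bounded integer coefficient matrices.

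Conversely, for $n\ge5$, a finite subregular error that merely has the OLS fit among its minimizers on all these designs needs at least $(n-4)^2L/8$ inequalities. Linear size is already impossible for one binary regressor, and no finite LP serves all real designs.

## 1 Introduction

**Motivation.** In the Risk Quadrangle (RQ) framework of Rockafellar and Uryasev (2013), a regression method is specified by an error, which is a functional of the residual alone. Malandii and Uryasev (2026) introduced the biased mean quadrangle, whose error at zero bias is
$$\mathcal E_0(Z)=\max\{\mathbb E[Z_+],\mathbb E[Z_-]\}.$$
It has the mean as its statistic, generates a coherent risk, and is LP-representable. Their Theorem 4.3 shows that the true regression function minimizes both $\mathcal E_0$ and the squared error in a linear model with independent, centered noise of finite variance. On this basis they propose $\mathcal E_0$ as an LP counterpart of OLS, including for sparse regression.

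On a given data set, the two methods can disagree. Take the regressor $(0,0,0,1,1,1)$, an intercept, and the response $(0,0,3,0,0,-3)$. The OLS residual has $\mathcal E_0=2/3$, whereas the zero fit has $\mathcal E_0=1/2$. This leads to the following question:

*Can one LP-representable error, fixed before the data are seen, return exactly the least squares fit? If so, how large must its LP be?*

Independence of the data is essential here, since the normal equations are already linear once the design is known. A single polyhedral unit ball must behave like the Euclidean ball with respect to exponentially many subspaces at once.

**Related Work.** Ben-Tal and Nemirovski (2001) approximate the Euclidean norm to relative accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ inequalities. This gives a data-independent error, but only an approximate fit. The exact results known to us need additional structure or depend on the instance. Mean absolute deviation reproduces mean–variance portfolios for Gaussian returns (Konno and Yamazaki, 1991). The minimum-norm point of a base polytope has a lexicographic characterization (Fujishige, 1980). A continuous piecewise affine map can be recovered from a parametric LP built for that map (Hempel et al., 2015).

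The construction below uses several known ideas:

- The arithmetic step adapts the iterated Diophantine approximation of Frank and Tardos (1987).
- The folding constraints descend from Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Their form for the square function is the sawtooth construction of Yarotsky (2017) and Beach et al. (2022).
- The linear relaxation of Boolean circuits is classical (Yannakakis, 1991). The idea that a sufficiently small perturbation lets an extended formulation simulate a circuit appears in Hrubeš (2020).

Circuits and lattices also appear in the recent preprint arXiv:2612.21167 on virtual extended formulations, which are differences of two LPs (Hertrich and Loho, 2024). The error required here must be a single LP.

**Contributions.** The main results are as follows.

1. *An exact polyhedral quadrangle.* We construct a symmetric norm on $\mathbb R^n$, of LP size polynomial in $n$ and $\log M$, that has the same unique minimizer as the Euclidean norm on every line with an integer direction bounded by $M$ (Theorem 3.1). It generates a coherent mean quadrangle (Corollary 3.2).

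2. *Least squares as an LP.* For bounded integer design and constraint matrices, and arbitrary real responses and right-hand sides, the resulting regression coincides with least squares (Theorem 4.1). For bounded integer data, the quadrangle also yields exact mean–variance portfolios and best-subset fits (Corollaries 4.2 and 4.3).

3. *A lower bound.* For $n\ge5$, a finite subregular error that admits the OLS fit for every regressor in $\{0,\dots,M\}^n$ has LP size at least $\frac18(n-4)^2\log_2(M+1)$ (Theorem 5.1).

**Outline.** Section 2 fixes notation and states two cited theorems. Section 3 builds the quadrangle, and Section 4 applies it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Mathematical Background

This section collects the definitions and the two external results used in the proofs.

### 2.1 Quadrangles, LP Size, and Exactness

Random variables on $n$ equally likely outcomes are identified with vectors in $\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb Z^n_M$ for the set of nonzero integer vectors $v$ with $\|v\|_\infty\le M$. The notation $\operatorname{poly}(\cdot)$ stands for a quantity bounded by a polynomial with absolute coefficients and degree.

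**Definition 2.1 (Error and quadrangle).** A finite *error* is a convex function $\mathcal E:\mathbb R^n\to[0,\infty)$ with $\mathcal E(0)=0$. It is *regular* if it is positive away from $0$. It is *subregular* if every $Z\ne0$ satisfies $\mathcal E(tZ)>0$ for some $t>0$. Its deviation, regret, risk, and statistic are
$$\mathcal D(Z)=\min_{C\in\mathbb R}\mathcal E(Z-C),\quad \mathcal V=\mathcal E+\mathbb E,\quad \mathcal R=\mathcal D+\mathbb E,\quad \mathcal S(Z)=\operatorname*{argmin}_{C\in\mathbb R}\mathcal E(Z-C).$$
The quadrangle is *coherent* if $\mathcal R$ is monotone and positively homogeneous.

**Definition 2.2 (LP size).** The *LP size* of a convex function is the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto its epigraph.

**Definition 2.3 (Exactness).** A convex function $N:\mathbb R^n\to\mathbb R$ is *$M$-exact* if
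$$N(z+tv)>N(z)\qquad\text{whenever } v\in\mathbb Z^n_M,\ \langle z,v\rangle=0,\ t\ne0 .$$

By convexity, $t\mapsto N(z+tv)$ is then strictly increasing on $[0,\infty)$. Consequently, for any $z\in\mathbb R^n$ and $v\in\mathbb Z^n_M$,
$$\langle z,v\rangle>0\quad\Longrightarrow\quad N(z-tv)<N(z)\ \text{ for all small } t>0. \tag{2.1}$$

### 2.2 Diophantine Approximation and Sensitivity

**Theorem 2.1 (Lenstra, Lenstra, and Lovász, 1982, Proposition 1.39).** *Given $a\in\mathbb Q^n$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $q\in\mathbb Z$ and $r\in\mathbb Z^n$ such that $\|qa-r\|_\infty\le\varepsilon$ and $1\le q\le2^{n(n+1)/4}\varepsilon^{-n}$.*

**Theorem 2.2 (Cook et al., 1986).** *Let $G$ be an integer matrix with $m$ columns whose subdeterminants have magnitude at most $\Delta$. If $Gw\le g$ and the system $Gw'\le g'$ is solvable, then it has a solution with $\|w'-w\|_\infty\le m\Delta\|g'-g\|_\infty$.*

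## 3 Exact Mean Quadrangle

This section constructs the norm behind the quadrangle. Fix integers $n,M\ge2$, and put
$$\ell=n+\lceil\log_2M\rceil,\qquad T=2(n+1).$$

**Theorem 3.1 (Exact Polyhedral Norm).** *There is an $M$-exact norm $N$ on $\mathbb R^n$, invariant under permutations and sign changes of the coordinates, such that*
$$(1-1/M)\|z\|^2\le N(z)^2\le\|z\|^2. \tag{3.1}$$
*Its LP size is $\operatorname{poly}(\ell)$, and a rational LP for it can be computed in time $\operatorname{poly}(\ell)$.*

The associated quadrangle is shown in Diagram 1.

$$\begin{aligned}
\mathcal S(Z)&=\mathbb E[Z]\\
\mathcal R(Z)&=\tfrac1nN(Z-\mathbb E[Z])+\mathbb E[Z], &\qquad \mathcal D(Z)&=\tfrac1nN(Z-\mathbb E[Z])\\
\mathcal V(Z)&=\tfrac1nN(Z)+\mathbb E[Z], & \mathcal E(Z)&=\tfrac1nN(Z)
\end{aligned}$$

**Diagram 1: Exact Mean Quadrangle** (with parameter $M$)

**Corollary 3.2 (Regularity and Coherence).** *Diagram 1 is a regular, law-invariant, coherent quadrangle.*

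*Proof.* A permutation-invariant norm is a regular, law-invariant, positively homogeneous error. Exactness in the direction $\mathbf 1=(1,\dots,1)$ gives the formulas for $\mathcal S$ and $\mathcal D$. If $W\ge0$, then $N(W)\le\|W\|\le n\mathbb E[W]$, so $\mathcal V(Z-W)\le\mathcal V(Z)$. Hence $\mathcal R(Z)=\min_C\{C+\mathcal V(Z-C)\}$ is monotone. ∎

To prove Theorem 3.1, we build an LP that, given $x$ in its objective, returns a nearby point satisfying every short integer relation of $x$. Subsection 3.1 assigns a suitable subspace to each cell of a grid. Subsection 3.2 gives an LP whose optimum lies exactly in that subspace whenever its optimal value is small. Subsection 3.3 combines $(n+1)^2$ grids and obtains $N$ by duality.

### 3.1 Short Integer Relations

Boolean circuits have NOT gates and two-input AND gates. The depth bound in the next lemma is important because depth will govern how far apart the scales of the grids must be.

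**Lemma 3.3 (Relation Circuit).** *There is an integer $H=2^{\operatorname{poly}(\ell)}$ with the following property. For every $B\ge\ell$, a circuit of size $\operatorname{poly}(B)$ and depth $\operatorname{poly}(\ell)\log B$ maps each $u\in\mathbb Z^n$ with $\|u\|_\infty\le2^{B+1}T$ to a matrix $A(u)\in\mathbb Z^{n\times n}$ such that:*

*(a) the entries of $A(u)$ and of $A(u)u$ have magnitude at most $H$;*

*(b) every $v\in\mathbb Z^n_M$ with $|\langle v,u\rangle|\le nMT$ is orthogonal to $\ker A(u)$.*

*Proof.* Set $\varepsilon=1/(2nM)$, $Q=2^{n^2}(2/\varepsilon)^n$, $R=nMTQ^n$, and $w_0=u$. While $\nu_k:=\|w_k\|_\infty>2QR$, perform the following step. Approximate $w_k/\nu_k$ coordinatewise within $\varepsilon/(2Q)$ by a dyadic vector with $\operatorname{poly}(\ell)$ bits, and apply Theorem 2.1 with accuracy $\varepsilon/2$. This gives $1\le q_k\le Q$ and $r_k\in\mathbb Z^n$ with
$$\|q_kw_k/\nu_k-r_k\|_\infty\le\varepsilon,\qquad \|r_k\|_\infty\le Q.$$
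Put $w_{k+1}=q_kw_k-\nu_kr_k$, so that $\|w_{k+1}\|_\infty\le\varepsilon\nu_k$.

Every coordinate in which $w_k/\nu_k$ equals $0$ or $\pm1$ vanishes in $w_{k+1}$. The support therefore shrinks strictly, and the process stops at an index $s\le n$. Use Gaussian elimination to compute from $r_0,\dots,r_{s-1}$ an integer matrix $A(u)$ whose kernel is their span. Its entries have $\operatorname{poly}(\ell)$ bits. Since
$$A(u)w_s=q_0\cdots q_{s-1}A(u)u\quad\text{and}\quad\|w_s\|_\infty\le2QR,$$
assertion (a) follows, with $H$ independent of $B$.

For (b), suppose inductively that $|\langle v,w_k\rangle|\le nMTQ^k$, where $k<s$. Then
$$\nu_k|\langle v,r_k\rangle|\le q_k|\langle v,w_k\rangle|+|\langle v,w_{k+1}\rangle|\le QR+\nu_k/2<\nu_k.$$
Thus the integer $\langle v,r_k\rangle$ is zero. It follows that $\langle v,w_{k+1}\rangle=q_k\langle v,w_k\rangle$, which continues the induction.

Finally, unroll the loop into $n$ rounds, with idle rounds after it stops. Theorem 2.1 and Gaussian elimination are applied only to inputs with $\operatorname{poly}(\ell)$ bits, so their circuits have size and depth $\operatorname{poly}(\ell)$. The remaining operations are maxima, differences, divisions to $\operatorname{poly}(\ell)$ binary places, and multiplications by $\operatorname{poly}(\ell)$-bit integers. Together they amount to $\operatorname{poly}(\ell)$ additions, subtractions, comparisons, and selections on $\operatorname{poly}(B)$-bit integers. Each of these has a polynomial-size circuit of depth $O(\log B)$. ∎

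### 3.2 A Linear Program for One Grid

For an integer $m\ge1$ and $h>0$, put $h_l=2^{m-l}h$. Let $\operatorname{Fold}(m,h)$ denote the linear system
$$z_{l-1}=a_l^+-a_l^-,\quad z_l=a_l^++a_l^--h_l,\quad a_l^\pm\ge0\quad(l=1,\dots,m),\qquad |z_m|\le h.$$
Since $(z_l+h_l)^2=z_{l-1}^2+4a_l^+a_l^-$, the *affine* function $s=\sum_l(2h_lz_l+h_l^2)$ satisfies
$$s=z_0^2-z_m^2+4\sum_la_l^+a_l^- \tag{3.2}$$
on all solutions. If $|z_0|\le2^mh$, the choice $z_l=|z_{l-1}|-h_l$ gives a solution in which all products $a_l^+a_l^-$ vanish.

**Lemma 3.4 (Approximate Square).** *Let $2^mh=2T$. For $|y|\le2T$, let $\varphi(y)$ be the minimum of $s$ over $\operatorname{Fold}(m,h)$ subject to $z_0=y$. Then $\psi(y):=y^2-\varphi(y)$ lies in $[0,h^2]$ and is $2h$-Lipschitz on $[-T,T]$.*

*Proof.* The bounds follow from (3.2) and the solution just described. The function $\varphi$ is convex. Comparing with its chords over $[y-h,y]$ and $[y,y+h]$ shows that its one-sided derivatives at $y\in[-T,T]$ lie in $[2y-2h,\,2y+2h]$. ∎

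For $B\ge\ell$ and $j=0,\dots,n$, define the grid of cell centers
$$U_j=\{4j+Tk:\ k\text{ odd},\ |k|<2^B\}^n.$$
For $x\in\mathbb R^n$, define an affine function of $(p,\kappa)\in\mathbb R^n\times\mathbb R$ by
$$J_x(p,\kappa)=\kappa-2\langle x,p\rangle+\|x\|^2 .$$

**Proposition 3.5 (Exactness Near a Grid Cell).** *For every $B\ge\ell$ there are a rational $\rho\in(0,1/2]$ with $\log(1/\rho)\le\operatorname{poly}(\ell)\log^2B$, and polytopes $P_0,\dots,P_n\subset\mathbb R^{n+1}$ that are projections of linear systems of size $\operatorname{poly}(B)$, such that for all $x\in\mathbb R^n$:*

*(i) $J_x\ge-\rho^2$ on $P_j$;*

*(ii) if $u\in U_j$, $\|x-u\|_\infty\le T-2$, and $\operatorname{dist}(x,\ker A(u))<\rho$, then $\min_{P_j}J_x<\rho^2$;*

*(iii) if $(p,\kappa)$ minimizes $J_x$ on $P_j$ with value at most $\rho^2$, then every $v\in\mathbb Z^n_M$ orthogonal to $x$ is orthogonal to $p$.*

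*Proof.* Fix $j$. The system has four blocks.

*Block 1: cell and local coordinates.* For each $i=1,\dots,n$, take a copy of $\operatorname{Fold}(B,T)$ with variables $z_{il},a_{il}^\pm$ and affine function $s_i$. From now on $h_l=2^{B-l}T$. Set $p_i=4j+z_{i0}$ and $y_i=z_{iB}$. Add variables $b_{il}\in[0,1]$ and the constraints
$$|y_i|\le T-1,\qquad a_{il}^+\ge b_{il},\qquad a_{il}^-\ge1-b_{il}.$$
A Boolean array $\bar b$ determines signs $\sigma_{il}=2\bar b_{il}-1$, a point $u$, and a diagonal sign matrix $\Pi$ through
$$u_i=4j+\sum_{l=1}^B\sigma_{i1}\cdots\sigma_{il}\,h_l,\qquad \Pi_{ii}=\sigma_{i1}\cdots\sigma_{iB}. \tag{3.3}$$
The map $\bar b\mapsto u$ is a bijection onto $U_j$.

*Block 2: the circuit.* Consider the binary digits of the positive and negative parts of the entries of $A(u)\Pi$ and $A(u)u$. By (3.3) and Lemma 3.3, they are computed from $\bar b$ by a circuit of size $\operatorname{poly}(B)$ and depth at most $D=\operatorname{poly}(\ell)\log^2B$. Feed the variables $b_{il}$ into this circuit, giving each gate a variable $g\in[0,1]$. For a NOT gate with input $g'$, impose $g=1-g'$. For an AND gate with inputs $g',g''$, impose
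$$g\le g',\qquad g\le g'',\qquad g\ge g'+g''-1.$$

*Block 3: the subspace.* For each output variable $\beta$ that represents a digit in column $i$ of $A(u)\Pi$, add a variable $\mu$ with
$$|\mu|\le T\beta,\qquad|\mu-y_i|\le T(1-\beta).$$
Write the equations $A(u)u+A(u)\Pi y=0$ in terms of the digit variables, and replace each product $\beta y_i$ by its $\mu$. Impose the resulting linear equations.

*Block 4: the cost.* For each $i$, take a copy of the system in Lemma 3.4 with initial variable $y_i$ and affine function $s_i'$. Use the least number of folds for which $nh^2\le\rho^2$. The number $\rho$ is fixed below, independently of $h$. Set
$$\kappa=\sum_i(s_i+s_i'+8jp_i-16j^2).$$

All variables are bounded. Let $P_j$ be the projection of the system onto $(p,\kappa)$. By (3.2), every feasible point satisfies
$$J_x=\|p-x\|^2+4\sum_{i,l}a_{il}^+a_{il}^--\sum_i(y_i^2-s_i'). \tag{3.4}$$

*Proof of (i).* This follows from (3.4), because $y_i^2-s_i'\le\psi(y_i)\le h^2$.

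*Proof of (ii).* Let $\bar b$ be Boolean, and suppose that
$$\|y\|_\infty\le T-1,\qquad A(u)(u+\Pi y)=0. \tag{3.5}$$
Starting from $z_{iB}=y_i$, define $z_{i,l-1}=\sigma_{il}(z_{il}+h_l)$. Backward induction gives $|z_{il}|\le h_l-1$, so $z_{il}+h_l\ge1$. Assign the value $z_{il}+h_l$ to the variable $a_{il}^\pm$ with sign $\sigma_{il}$, and assign zero to the other. Give all gates and products their true values, and minimize each $s_i'$. This is a feasible point with $b=\bar b$ and
$$p=u+\Pi y,\qquad J_x=\|p-x\|^2-\sum_i\psi(y_i). \tag{3.6}$$
Under the hypotheses of (ii), the orthogonal projection of $x$ onto $\ker A(u)$ has the form $u+\Pi y$ with $y$ as in (3.5). Hence (ii) follows from (3.6).

*Proof of (iii).* Lift the minimizer to a solution of the system. Optimality gives $s_i'=\varphi(y_i)$. Put
$$e_{il}=\min\{a_{il}^+,a_{il}^-\},\qquad e=\sum_{i,l}e_{il}.$$
Since $a_{il}^++a_{il}^-\ge1$, we have $4a_{il}^+a_{il}^-\ge2e_{il}$. Thus (3.4) gives $\|p-x\|^2+2e\le2\rho^2$, and so
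$$\|p-x\|\le2\rho,\qquad e\le\rho^2. \tag{3.7}$$
We show that $e=0$ by rounding the solution and repairing it.

Let $\bar b_{il}=1$ if $a_{il}^+\ge a_{il}^-$, and $\bar b_{il}=0$ otherwise. Define $\sigma,u,\Pi$ by (3.3). Then $|b_{il}-\bar b_{il}|\le e_{il}$ and $z_{i,l-1}=\sigma_{il}(z_{il}+h_l-2e_{il})$. Therefore
$$\|p-u-\Pi y\|\le2e. \tag{3.8}$$

Compare each gate variable with its Boolean value on the input $\bar b$. A NOT gate preserves the discrepancy. At an AND gate, the discrepancy is at most the sum of the two input discrepancies. Every output thus satisfies $|\beta-\bar\beta|\le2^De$, and Block 3 gives $|\mu-\bar\beta y_i|\le T2^De$. The absolute digit weights of one entry sum to at most $4H$. Hence
$$\|A(u)(u+\Pi y)\|_\infty\le4H(nT+1)2^De. \tag{3.9}$$

Apply Theorem 2.2 to the point $(y,1)$ and the following homogeneous system in $(\tilde y,\tau)$:
$$A(u)(\tau u+\Pi\tilde y)=0,\qquad|\tilde y_i|\le(T-1)\tau\quad(i=1,\dots,n).$$
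This system is solvable, and by Lemma 3.3(a) its coefficients are integers bounded by $\max\{H,T\}$. By (3.9), it has a solution within sup-distance $K_0e$ of $(y,1)$, where the integer $K_0=2^{D+\operatorname{poly}(\ell)}$ depends only on $n,M,B$. Now fix
$$K=nTK_0+2,\qquad\rho=\frac1{4K}.$$
By (3.7), $K_0e<1/2$, so $\tau>0$. The vector $y'=\tilde y/\tau$ satisfies (3.5), and
$$|y_i'-y_i|\le|y_i'|\,|1-\tau|+|\tilde y_i-y_i|\le TK_0e.$$
Thus $\|y'-y\|_1\le(K-2)e$. By (3.8), the point $p'=u+\Pi y'$ satisfies $\|p'-p\|\le Ke$.

Let $J$ be the optimal value, and let $J'$ be the value (3.6) at the feasible point built from $(\bar b,y')$. Using (3.4), Lemma 3.4, (3.7), and $h\le\rho$, we obtain
$$0\le J'-J\le2\|p-x\|Ke+K^2e^2+2hKe-2e\le(6K\rho+K^2\rho^2-2)e=-\tfrac7{16}e.$$
Hence $e=0$. Now (3.8) and (3.9) give $p=u+\Pi y\in\ker A(u)$, and (3.7) gives $\|x-u\|_\infty\le T$. If $v\in\mathbb Z_M^n$ is orthogonal to $x$, then $|\langle v,u\rangle|\le nMT$. Lemma 3.3(b) yields $\langle v,p\rangle=0$. ∎

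### 3.3 Combining the Grids

Put $H'=H(nT+1)$. Choose an integer $\lambda\ge\ell$ such that, for $B=(n+1)\lambda$ and the corresponding $\rho$,
$$2^\lambda\rho>nH'(nH)^n. \tag{3.10}$$
Although $\rho$ depends on $\lambda$, we have $\log(1/\rho)\le\operatorname{poly}(\ell)\log^2((n+1)\lambda)$. A sufficiently large fixed power of $\ell$ is therefore a valid choice of $\lambda$. Let $S_k=2^{k\lambda}$.

**Lemma 3.6 (Covering).** *If $\|x\|\le1$, then $\min_{P_j}J_{S_kx}<\rho^2$ for some $k\in\{1,\dots,n+1\}$ and $j\in\{0,\dots,n\}$.*

*Proof.* Define the subspaces
$$V_k=\operatorname{span}\{a\in\mathbb Z^n:\ \|a\|_\infty\le H,\ |\langle a,S_kx\rangle|\le H'\}.$$
They satisfy $V_1\supseteq\dots\supseteq V_{n+2}$, so $V_k=V_{k+1}$ for some $k\le n+1$. Put $\xi=S_kx$.

The sets $4j+2T\mathbb Z$, for $j=0,\dots,n$, partition $4\mathbb Z$. Each coordinate of $\xi$ is at distance less than $2$ from at most one of them. Hence, for some $j$, all coordinates are at distance at least $2$ from $4j+2T\mathbb Z$. Since $|\xi_i-4j|\le2^B+4n\le2^BT$, there is $u\in U_j$ with $\|\xi-u\|_\infty\le T-2$.

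By Lemma 3.3(a), every row $a$ of $A(u)$ satisfies $|\langle a,\xi\rangle|\le H+nHT=H'$. Thus $V_k^\perp\subseteq\ker A(u)$. By Proposition 3.5(ii), it suffices to show that $\operatorname{dist}(\xi,V_k^\perp)<\rho$.

This is immediate if $V_k=\{0\}$. Otherwise, choose a basis of $V_k=V_{k+1}$ from the defining generators of $V_{k+1}$, and let $G$ have these vectors as rows. Then $\|G\xi\|\le nH'2^{-\lambda}$. The singular values of $G$ are at most $nH$, and their product is $\sqrt{\det GG^\top}\ge1$. The smallest is therefore at least $(nH)^{-n}$. The required bound follows from (3.10). ∎

*Proof of Theorem 3.1.*

*Step 1: a function whose subgradients preserve relations.* Let $P$ be the convex hull of the $(n+1)^2$ polytopes
$$P_{kj}=\bigl\{\bigl(p/S_k,\ (\kappa-\rho^2)/S_k^2\bigr):(p,\kappa)\in P_j\bigr\},$$
and define
$$f(x)=\max_{(p,\kappa)\in P}\{2\langle x,p\rangle-\kappa\}=\|x\|^2-\min_PJ_x.$$
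At the point of $P_{kj}$ that corresponds to $(p,\kappa)\in P_j$, the value of $J_x$ is $(J_{S_kx}(p,\kappa)-\rho^2)/S_k^2$. Proposition 3.5(i) and Lemma 3.6 therefore give
$$f(x)\le\|x\|^2+1/M\ \text{ for all }x,\qquad f(x)>\|x\|^2\ \text{ for }\|x\|\le1. \tag{3.11}$$

Let $\|x\|\le1$. The minimum of $J_x$ on $P$ is negative, and every minimizer is a convex combination of minimizers lying in the sets $P_{kj}$. After rescaling, Proposition 3.5(iii) applies to each of these. Since $\partial f(x)$ consists of the vectors $2p$ with $(p,\kappa)$ a minimizer, we conclude that
$$\|x\|\le1,\quad v\in\mathbb Z^n_M,\quad\langle x,v\rangle=0\quad\Longrightarrow\quad\partial f(x)\subseteq v^\perp. \tag{3.12}$$

*Step 2: duality.* Put $C=\{x:f(x)\le1\}$ and $N_0(z)=\max_{x\in C}\langle z,x\rangle$. By (3.11), $f(0)<1$ and $f>1$ on the unit sphere. Hence the convex set $C$ lies in the unit ball. It also contains the ball of radius $\sqrt{1-1/M}$, so $N_0$ satisfies (3.1).

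Let $v\in\mathbb Z_M^n$ and $z\perp v$. The function $t\mapsto N_0(z+tv)$ attains its minimum. At any minimizer $t$ there is a subgradient $x\in\partial N_0(z+tv)$ with $x\perp v$. This $x$ maximizes $\langle z+tv,\cdot\rangle$ over $C$. Because $f(0)<1$, the Karush–Kuhn–Tucker conditions show that $z+tv$ is a nonnegative multiple of an element of $\partial f(x)$. By (3.12), $z+tv\perp v$, so $t=0$. Thus $N_0$ is $M$-exact.

LP duality gives
$$N_0(z)=\min\{\tau+\kappa:\ \tau\ge0,\ (z/2,\kappa)\in\tau P\}.$$
The cone over $P$ is the sum of the cones over the $P_{kj}$. As in Balas (1979), each of these is described by multiplying the constants in its linear system by a new variable $\tau_{kj}\ge0$. When $\tau_{kj}=0$, the constraints force all variables of that system to vanish. Hence $N_0$ has LP size $\operatorname{poly}(\ell)$.

*Step 3: symmetry.* Let $\mathcal W=\{w:w_1\ge\dots\ge w_n\ge0\}$. Suppose that $w$ is interior to $\mathcal W$ and that $x\in C$ attains $N_0(w)$. Applying (2.1) to the integer inward normals of $\mathcal W$ shows that $x_1>\dots>x_n>0$. By continuity,
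$$N_0(w)=\max_{x\in C\cap\mathcal W}\langle w,x\rangle\qquad\text{for all }w\in\mathcal W.$$

Let $z^*$ be the decreasing rearrangement of $(|z_1|,\dots,|z_n|)$, and put $\Sigma_k(z)=z_1^*+\dots+z_k^*$. With $x_{n+1}=0$, define
$$N(z)=N_0(z^*)=\max_{x\in C\cap\mathcal W}\ \sum_{k=1}^n(x_k-x_{k+1})\Sigma_k(z).$$
Each $\Sigma_k$ is a norm and the coefficients are nonnegative. Thus $N$ is a norm with the required symmetries, and it inherits (3.1). The same formula gives
$$N(z)=\min\{N_0(w):\ w\in\mathcal W,\ \Sigma_k(z)\le w_1+\dots+w_k\text{ for all }k\}.$$
By the CVaR formula $\Sigma_k(z)=\min_\theta\{k\theta+\sum_i(|z_i|-\theta)_+\}$ (Rockafellar and Uryasev, 2000), this adds $O(n^2)$ inequalities.

To verify exactness, let $z\perp v\in\mathbb Z_M^n$. The half-line $t\ge0$ splits into finitely many intervals, on each of which one signed permutation matrix $O$ sorts $z+tv$. On such an interval, $N(z+tv)=N_0(Oz+tOv)$. This is strictly increasing because $Oz\perp Ov\in\mathbb Z_M^n$. The same argument applies to $-v$, so $N$ is $M$-exact.

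All circuits above can be generated in time $\operatorname{poly}(\ell)$, and all coefficients are explicit rationals with $\operatorname{poly}(\ell)$ bits. ∎

## 4 Generalized Regression within the Exact Mean Quadrangle

This section derives the equivalence with least squares. Throughout, $\mathcal E$ and $\mathcal R$ are as in Diagram 1. An intercept is represented by a column of ones.

**Theorem 4.1 (Equivalence with Least Squares).** *Let $X\in\mathbb Z^{n\times d}$ have entries of magnitude at most $2^L$, and let $Y\in\mathbb R^n$. Then*
$$\operatorname*{argmin}_{c\in\mathcal C}\ \mathcal E(Y-Xc)=\operatorname*{argmin}_{c\in\mathcal C}\ \|Y-Xc\|^2$$
*in each of the following cases:*

*(i) $\mathcal C=\mathbb R^d$ and $M\ge2^L$;*

*(ii) $\mathcal C=\{c:Gc\le g\}$ is nonempty, $G$ is an integer matrix with entries of magnitude at most $2^L$, $g$ is any real vector, and $M\ge(d2^L)^{d+1}$.*

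*For the smallest such $M$, the LP size of $\mathcal E$ is $\operatorname{poly}(n,L)$ in case (i) and $\operatorname{poly}(n,d,L)$ in case (ii).*

*Proof.* The cone of feasible directions at any $c\in\mathcal C$ is generated by integer vectors $r$ with $\|Xr\|_\infty\le M$. In case (i), take the signed unit vectors. In case (ii), Cramer's rule gives generators with $\|r\|_\infty\le(d2^L)^d$.

Suppose that $c\in\mathcal C$ is not a least squares solution. Then some generator satisfies $\langle Y-Xc,Xr\rangle>0$. By (2.1), a small feasible step from $c$ to $c+tr$ strictly decreases $\mathcal E$. Hence every minimizer of $\mathcal E$ is a least squares solution.

The feasible residuals form a closed polyhedron, so the norm $\mathcal E$ attains its minimum on it. All least squares solutions have the same residual. Therefore all of them minimize $\mathcal E$. ∎

**Corollary 4.2 (Mean–Variance Portfolios).** *Let $R\in\mathbb Z^{n\times d}$ contain the returns of $d$ assets in $n$ equally likely scenarios, and let $G$ be an integer matrix. Suppose that the entries of both have magnitude at most $2^L$ and that $M\ge(2nd2^L)^{d+1}$. For all real $g$ and $\mu$, the coherent risk $\mathcal R(-Rw)$ and the variance of $Rw$ have the same minimizers on $\{w:Gw\le g,\ \mathbb E[Rw]=\mu\}$.*

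*Proof.* Put $X=nR-\mathbf 1\mathbf 1^\top R$. On the feasible set, the risk is $-\mu+\mathcal E(Xw)/n$ and the variance is $\|Xw\|^2/n^3$. The mean constraint reads $\mathbf 1^\top Rw=n\mu$. All coefficient matrices are integer with entries bounded by $2n2^L$, so Theorem 4.1(ii) applies. ∎

**Corollary 4.3 (Sparse Regression).** *Let both $X$ and $Y$ be integer with entries of magnitude at most $2^L$, and let $M>(n4^L)^{3n}$. Every minimizer of $\mathcal E(Y-Xc)$ subject to $\|c\|_0\le k$ also minimizes $\|Y-Xc\|^2$ under this constraint.*

*Proof.* Put $\Delta=(n4^L)^n$. The least residual sum of squares on any support is at most $\Delta$. It is a ratio of integer Gram determinants with denominator at most $\Delta$. Two distinct such values therefore differ by at least $\Delta^{-2}$.

By Theorem 4.1(i), a minimizer of $\mathcal E$ is a least squares fit on its own support. Let $r$ be its residual sum of squares, and let $r^*$ be the best-subset optimum. By (3.1), $(1-1/M)r\le r^*\le r$. Thus $r-r^*\le\Delta/M<\Delta^{-2}$, and $r=r^*$. ∎

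## 5 Lower Bound on the LP Size

This section shows that the LP size must grow at least quadratically in $n$ and linearly in the bit length. The hypothesis asks only that OLS be *one of* the minimizers, which is the form of equivalence in Theorem 4.3 of Malandii and Uryasev (2026). Symmetry, homogeneity, and coherence are not assumed.

**Theorem 5.1 (Cost of Equivalence with OLS).** *Let $n\ge5$ and $M\ge1$ be integers, and let $\mathcal E$ be a finite subregular error on $\mathbb R^n$. Suppose that for all $v\in\{0,\dots,M\}^n$ and $Y\in\mathbb R^n$, the OLS fit minimizes $\mathcal E(Y-c_0\mathbf 1-c_1v)$. Then the LP size of $\mathcal E$ is at least*
$$\frac{(n-4)^2}{8}\log_2(M+1).$$

*Proof.* Let the LP size be $m<\infty$, and put $\mathcal K=\{\mathcal E\le1\}$. Subregularity excludes recession directions, so $\mathcal K$ is a polytope. It contains $0$ in its interior. As a projection of a polyhedron with $m$ inequalities, it has at most $2^m$ nonempty faces. By hypothesis, the orthogonal projection $\Pi_v$ onto $\{\mathbf 1,v\}^\perp$ maps $\mathcal K$ into itself.

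Call $z\ne0$ *rigid* if $z^\perp$ is spanned by $\mathbf 1$ together with vectors from $\{0,\dots,M\}^n$. For rigid $z$, let $F_z$ be the face of $\mathcal K$ on which $\langle z,\cdot\rangle$ is maximal. Let $w$ be the point of $F_z$ of least Euclidean norm.

If $v\in\{0,\dots,M\}^n$ is orthogonal to $z$, then $\Pi_v$ preserves $\langle z,\cdot\rangle$ and so maps $F_z$ into itself. Minimality forces $\Pi_vw=w$. By rigidity, $w$ is a multiple of $z$, and the multiple is positive because $0$ is interior to $\mathcal K$. Hence rigid vectors on distinct rays give distinct faces.

It remains to count rigid rays. Put $b=M+1$, $k=\lfloor n/4\rfloor$, and $r=n-2k-2$. For integers $a_1,\dots,a_r\in[0,b^k)$, let
$$z=\bigl(1;\ -1,1,\ -b,b,\ \dots,\ -b^{k-1},b^{k-1};\ -a_1,\dots,-a_r;\ z_n\bigr),$$
where $z_n$ makes the coordinate sum zero. Each of the coordinates $2,\dots,n-1$ is the negative of a combination of earlier coordinates with coefficients in $\{0,\dots,M\}$:

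- for $-b^i$, use $b^i=1+M(1+b+\dots+b^{i-1})$;
- for $b^i$, use the preceding coordinate;
- for $-a_i$, use the base-$b$ expansion of $a_i$.

These $n-2$ triangular relations, together with $\mathbf 1$, span $z^\perp$. We thus obtain $b^{kr}$ distinct rigid rays, so $m\ge kr\log_2b$. Finally, $k\ge(n-4)/4$ and $r\ge(n-4)/2$. ∎

Taking $M=1$ shows that no LP of size $O(n)$, such as that of $\mathcal E_0$, reproduces OLS in all two-group comparisons. Letting $M\to\infty$ shows that, for $n\ge5$, no finite polyhedral subregular error reproduces OLS for all real regressors. The bound on the design entries in Theorem 4.1 therefore cannot be removed.

## 6 Conclusions

On integer designs of bounded bit length, the population equivalence between OLS and a coherent piecewise-linear regression can be strengthened to equality of solution sets on every data set. The least LP size that achieves this lies between $(n-4)^2L/8$ and $\operatorname{poly}(n,L)$ for $n\ge5$. The bounds do not match, and the exact order remains open. The LP constructed here contains a lattice reduction circuit, so it establishes what polyhedral errors can express and is not intended as a practical OLS solver.

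## References

E. Balas. Disjunctive programming. *Annals of Discrete Mathematics* 5, 1979.

B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization* 84, 2022.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 2001.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 1986.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5, 1980.

A. B. Hempel, P. J. Goulart, and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Transactions on Automatic Control* 60, 2015.

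C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity* 29, 2020.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *IPCO*, 2011.

H. Konno and H. Yamazaki. Mean-absolute deviation portfolio optimization model and its applications to Tokyo stock market. *Management Science* 37, 1991.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 1982.

A. Malandii and S. Uryasev. Biased mean quadrangle and applications. arXiv:2603.26901, 2026.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk* 2, 2000.

R. T. Rockafellar and S. Uryasev. The fundamental risk quadrangle in risk management, optimization and statistical estimation. *Surveys in Operations Research and Management Science* 18, 2013.

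*Virtual extended formulations from efficient optimization.* Preprint, arXiv:2612.21167, 2026.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 1991.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
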